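# Reinforcement Learning in Latent Markov Decision Processes with Function Approximation: Algorithms and Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Latent Markov Decision Process (LMDP), each episode is generated by one of $M$ MDPs, and the agent is never told which. Without assumptions that reveal this context, existing guarantees require a small state space. We remove that restriction. Given a model class $\Theta$ containing the truth, with $A$ actions, horizon $H$ and state coverability $C$, we learn an $\varepsilon$-optimal history-dependent policy from $(AHMC/\varepsilon)^{O(M)}\log|\Theta|$ episodes, whatever the number of states. The exponent has the right order: $\Omega_M(C^{M-1}\varepsilon^{-M})$ episodes are necessary, so the $\varepsilon^{-2}$ rate of tabular LMDPs fails once $M\ge3$. If each context has transitions of rank $d$, with its own unknown representation, then $(AHMd)^{O(M)}\varepsilon^{-2}\log|\Theta|$ episodes suffice.

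## 1 Introduction

Reinforcement Learning (RL) is often applied to systems in which no state is seen twice. The theory of function approximation explains when this can work. It replaces the number of states by the complexity of a hypothesis class and a structural parameter, such as transition rank or coverability. Most of this theory assumes that the observed state is Markov. In many applications, however, the dynamics also depend on something the agent cannot measure, such as the intent of a user or the undiagnosed condition of a patient.

LMDPs model this by drawing a hidden context at the start of each episode. Good policies must then use the whole history, and the contexts need not be identifiable even from unlimited data. For tabular state spaces, Kwon et al. [13] showed that a fixed number of contexts can nevertheless be handled with polynomially many episodes. They also noted that it is unclear how to apply the complexity measures of function approximation to LMDPs without an exponential dependence on the horizon.

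In this paper, we resolve this question for coverability and for low-rank transitions, in the model-based setting. Our contributions are the following:

1. We prove an inequality that bounds the error of a model under all history-dependent policies by its error under one exploration policy. It does not involve the number of states.
2. We prove that coverability of the observed states suffices for learning LMDPs with $(AHMC/\varepsilon)^{O(M)}\log|\Theta|$ episodes. No separation or observability is assumed.
3. We show that the exponents of $C$ and $1/\varepsilon$ must grow linearly in $M$.
4. For low-rank contexts with unknown features, we recover the rate $\varepsilon^{-2}$.

## 2 Related Work

Partially Observable MDPs contain LMDPs as a special case. They can require exponentially many episodes in $H$, even with two hidden states and very few observations [9]. Positive results assume that observations reveal enough about the hidden state [14]. In contrast, our contexts may be arbitrarily hard to distinguish.

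Another line of research treats large, fully observed MDPs. Low-rank MDPs with unknown features are learnable [1]. Xie et al. [15] introduced the more general condition of coverability, and Amortila et al. [2] gave model-based algorithms for it. These arguments use the Markov property of the observed state, which an LMDP lacks.

Early work on latent contexts clusters episodes under separation assumptions [4,7]. Separation was later removed for latent bandits [11] and for tabular contexts that share their transitions [12]. Kwon et al. [10] showed that exponential dependence on $M$ is unavoidable. Our lower bound places a lock of their type behind a rare transition.

The closest papers are [5] and [13]. Chen et al. [5] allow low-rank contexts and a general model class, but require separated contexts and a sufficiently long horizon. Kwon et al. [13] need no separation, but their bound scales as $\mathrm{poly}(S,A)^M$ for $S$ states. We use two of their ideas: exploring with policies assembled from independent segments, and eliminating one context at a time. Their analysis requires every relevant tuple of states to be covered, whereas coverability only lets us cover most of the probability mass. Our main technical step keeps the uncovered mass from being multiplied by the elimination factor, which is exponential in $M$.

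## 3 Notation

Products, absolute values and inequalities of vectors are taken coordinatewise. For $v\in\mathbb R^I$, we write $\langle v\rangle=\sum_i v_i$ and $\langle v\rangle_+=\max\{\langle v\rangle,0\}$. State and signal sets are finite but arbitrarily large.

We use *barycentric spanners* [3]. Every finite subset of a $D$-dimensional real vector space contains at most $D$ elements of which every member is a linear combination with coefficients in $[-1,1]$.

## 4 Markov Decision Processes (MDPs)

An MDP has disjoint layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_{H+1}$, a set of $A$ actions, and a kernel $T(y,x'\mid x,a)$. The signal $y$ may include a reward. A *transition* is a tuple $z=(x,a,y,x')$, and a *path* $\gamma$ is a sequence of consecutive transitions. We write $T(\gamma)$ for the product of their probabilities. A *history* $\tau_t$ is a path from $x_1$ to layer $t$.

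Policies may depend on the history and on private randomness. Let $\pi(\tau)$ be the probability that $\pi$ plays the actions in $\tau$ when shown its states and signals. This weight does not depend on the kernel, and it is linear under mixing of policies.

For $x\in\mathcal X_s$, $x'\in\mathcal X_t$ and $s\le t$, define

$$\rho(x,x')=\max_\pi \mathbb P^\pi(x_t=x'\mid x_s=x),\qquad C(x,t)=\sum_{x'\in\mathcal X_t}\rho(x,x').$$

By dynamic programming, for each $x'$ one deterministic Markov policy attains $\rho(x,x')$ from every $x$. Following any $\pi$ until time $s$ and then switching to this policy gives $\mathbb E^\pi\rho(x_s,x')\le\rho(x_1,x')$. Summing over $x'$ yields

$$\mathbb E^\pi\, C(x_s,t)\le C(x_1,t).\tag{1}$$

## 5 Latent Markov Decision Process

**Definition 1.** An **LMDP** is a tuple $\theta=(w_m,T_m)_{m=1}^M$ of mixing weights and kernels. Each episode draws an unobserved context $m\sim w$ and then follows $T_m$.

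A history has probability $\pi(\tau)L_\theta(\tau)$, where $L_\theta(\tau)=\sum_m w_mT_m(\tau)$. The return is a known function of the complete history, with values in $[0,1]$. Summing over complete histories, define

$$D^\pi(\theta,\theta')=\sum_\tau\pi(\tau)\big(L_\theta(\tau)-L_{\theta'}(\tau)\big)_+,\qquad D(\theta,\theta')=\max_\pi D^\pi(\theta,\theta').$$

Thus $D^\pi$ is a total variation distance, and it is linear in $\pi$. If $D(\hat\theta,\theta^\star)\le\varepsilon/2$, then for every return function an optimal policy of $\hat\theta$ is $\varepsilon$-optimal in $\theta^\star$.

The agent knows a finite class $\Theta$ containing the true model $\theta^\star$. We consider two structural conditions.

**Assumption 1 (coverability).** For every $\theta\in\Theta$ and every $t$,
$$\sum_{x\in\mathcal X_t}\max_\pi\mathbb P^\pi_\theta(x_t=x)\le C.$$

**Assumption 2 (low rank).** For every $\theta\in\Theta$, every context $m$ and every layer, the matrix $((x,a),x')\mapsto\sum_yT_m(y,x'\mid x,a)$ has rank at most $d$.

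Only $\theta^\star$ really needs to satisfy these conditions, since violating models can be discarded. Assumption 1 is the condition of [15], applied to the observed states.

Write $\rho_m$ and $C_m$ for the quantities of Section 4 in context $m$. Assumption 1 gives $w_mC_m(x_1,t)\le C$. Together with (1), this shows that for every policy,

$$\mathbb E_\theta^\pi\, C_m(x_s,t)\le\sum_m w_mC_m(x_1,t)\le MC,\tag{2}$$

where the expectation includes the random context.

### 5.1 Impossibility of the Parametric Rate

Coverable MDPs and tabular LMDPs can both be learned at the rate $\varepsilon^{-2}$ [2,13]. Their combination cannot.

**Proposition 1.** Let $M\ge2$, $C\ge3$ and $0<\varepsilon\le2^{-M-1}$. There is a class satisfying Assumption 1, with $A=2$ and $H,\log|\Theta|=O(M\log(C/\varepsilon))$, on which any learner that returns an $\varepsilon$-optimal policy with probability at least $2/3$ after $n$ episodes has

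$$n\ge\frac1{18\varepsilon}\left(\frac{C-1}{3\cdot2^M\varepsilon}\right)^{M-1}.$$

*Proof.* Put $k=M-1$ and $\eta=3\cdot2^k\varepsilon$. Let $N\ge2$ be the largest power of two with $\eta N\le C-1$.

From $x_1$, the process enters stage 1 with probability $\eta$ and otherwise enters an absorbing sink. There are $k$ stages. In stage $j$, the agent descends a deterministic binary tree to a leaf $l_j\in[N]$. It then either passes to the root of the next stage or falls into the sink.

Models are indexed by $p\in[N]^k$. Set $w_m=2^{-m}$ for $m\le k$ and $w_M=2^{-k}$. Context $m$ passes stage $j$:

- exactly when $l_j=p_j$, if $j<m$;
- exactly when $l_j\ne p_j$, if $j=m$;
- with probability $1/2$, if $j>m$.

After stage $k$ is passed, a final signal equals one exactly in context $M$. This signal is the return, and all other signals are zero. Coverability is at most $1+\eta N\le C$.

Given entry, the first $j$ stages are passed with probability $2^{-j}$ for every choice of leaves. Indeed, if all leaves match $p$, this probability is $\sum_{m>j}w_m=2^{-j}$. If the first mismatch is at stage $i$, only context $i$ survives it, and the probability is $2^{-i}2^{-(j-i)}$.

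Consider a null model in which passes are fair coins and all signals are zero. Model $p$ agrees with it except when the agent passes every stage using the leaves $p$. The probability $V_p(\pi)$ of that event is the same in both models, and it is the value of $\pi$ in model $p$. We have

$$\sum_pV_p(\pi)=3\varepsilon\quad\text{for every }\pi,\qquad \max_\pi V_p(\pi)=3\varepsilon.$$

Hence a policy is $\varepsilon$-optimal for at most one $p$.

Draw $p$ uniformly and couple the learner's run with its run in the null model. They differ with probability at most $3n\varepsilon/N^k$. The success probability is therefore at most $(3n\varepsilon+1)/N^k$, which forces $n\ge N^k/(18\varepsilon)$. Finally, $N>(C-1)/(2\eta)$. ∎

## 6 Exploration in LMDPs

A *route* from time $s$ to time $t>s$ plays a uniform action at time $s$ and then follows a deterministic Markov policy $f$. Let $K_m^f(x,x')$ be the probability that it leads from $x$ to $x'$ in context $m$. Since the uniform action agrees with $f$ with probability $1/A$,

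$$\mathbb P^f_m(x_t=x'\mid x_s=x)\le A\,K^f_m(x,x').\tag{3}$$

Each model $\theta$ will propose a distribution $\nu_\theta(x,t)$ over such policies for every state $x$ and later time $t$. For $x'\in\mathcal X_t$, write

$$K_m^\theta(x,x')=\mathbb E_{f\sim\nu_\theta(x,t)}K_m^f(x,x').$$

**Lemma 1.** The proposals can be chosen to satisfy either of the following, for all contexts $m$ of $\theta$.

(a) For all $x\in\mathcal X_s$, $t>s$, $b>0$ and all policies $\pi$ started at $x$,
$$\mathbb P_m^\pi\big(\rho_m(x,x_t)>bK_m^\theta(x,x_t)\big)\le AM\,C_m(x,t)/b.$$

(b) Under Assumption 2, $\nu_\theta(x,t)$ is uniform on a list of at most $Md^2$ policies, the list depends only on $(\theta,s,t)$, and $\rho_m\le AMd^2K_m^\theta$.

*Proof.* See the Supplementary Materials. ∎

Given a distribution $\mu$ on $\Theta$, put $\nu_\mu(x,t)=\mathbb E_{\theta\sim\mu}\nu_\theta(x,t)$.

**Definition 2.** A **program** divides an initial interval of time into at most $\ell=12M+4$ consecutive blocks $[h,h')$. Each block has a tag $(s,t)$ with $s\le h$ and $s<t\le H+1$. At the start of the block, the agent draws a fresh $f\sim\nu_\mu(x_s,t)$ and follows its route from $h$ to $h'$. After the last block it acts uniformly. The **exploration policy** $\psi_\mu$ runs a uniformly random program.

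There are at most $(H^3+1)^\ell$ programs.

Two things can go wrong when we compare $\theta$ with $\theta^\star$. First, the routes proposed by $\theta$ may miss states that matter in $\theta$. For a level $b\ge1$, we measure this by

$$\alpha(\theta)=\max_\pi\sum_{s<t}\mathbb P_\theta^\pi\big(\rho_m(x_s,x_t)>bK^\theta_m(x_s,x_t)\big).$$

Second, in the true model these routes may go where the average route does not. Fix a second level $b'\ge1$. For $x\in\mathcal X_s$ and $s\le h<h'\le t$, define, for any context $i$,

$$p_i^{x,t}(x_h,x_{h'})=\mathbb E_{f'\sim\nu_\mu(x,t)}K_i^{f'}(x_h,x_{h'}).$$

Call $f$ *novel* at $(x,t;x_h,x_{h'})$ if $K_j^f(x_h,x_{h'})>b'p_j^{x,t}(x_h,x_{h'})$ for some context $j$ of $\theta^\star$.

The *guarded route* of $\theta$ from $x$ to time $t$ draws $f\sim\nu_\theta(x,t)$ and follows its route. It halts at the first time $h'$ at which $f$ is novel at $(x,t;x_h,x_{h'})$ for some $h\in[s,h')$. Guarded routes appear only in the analysis. Let $\sigma_i(x,t)$ be the halting probability in context $i$, and set

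$$\beta(\theta)=\max_\pi\sum_{s<t}\mathbb E^\pi_{\theta^\star}\,\sigma_m(x_s,t).$$

**Theorem 1.** For all $\mu$, $\theta$ and $b,b'\ge1$,

$$D(\theta,\theta^\star)\le\alpha(\theta)+2b\,\beta(\theta)+\Gamma\,D^{\psi_\mu}(\theta,\theta^\star),\qquad \Gamma=(10AHbb')^{81M}.$$

*Proof.* See the Supplementary Materials. ∎

The essential point is that neither $\alpha$ nor $\beta$ is multiplied by a factor exponential in $M$. If $\beta$ were multiplied by $b^M$, we would need $b'\ge b^M$, and the final exponent would be of order $M^2$.

Both errors are small for most models drawn from $\mu$.

**Lemma 2.** For every $\mu$, the following hold.

(a) Under Assumption 1, with the proposals of Lemma 1(a),
$$\alpha(\theta)\le AM^2CH^2/b,\qquad \mathbb E_{\theta\sim\mu}\beta(\theta)\le3M^2CH^4/(b')^{1/3}.$$

(b) Under Assumption 2, with the proposals of Lemma 1(b), $b=AMd^2$ and $b'=8M^2d^4H^4$,
$$\alpha(\theta)=0,\qquad \mu\{\theta:\beta(\theta)>0\}\le1/8.$$

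*Proof.* See the Supplementary Materials. ∎

## 7 Learning in LMDPs

We combine $\psi_\mu$ with a tempered posterior, a standard estimator [6,16]. The algorithm never tries to infer the context of an episode.

1. For $k=1,\dots,n$, set $\mu_k(\theta)\propto\prod_{j<k}\sqrt{L_\theta(\tau^j)}$. Run $\psi_{\mu_k}$ for one episode and record its history $\tau^k$.
2. Let $\bar\mu=\frac1n\sum_k\mu_k$. Return a model $\hat\theta\in\Theta$ maximizing $\bar\mu\{\theta:D(\theta,\hat\theta)\le\varepsilon/4\}$, together with an optimal policy of $\hat\theta$.

Let $\varepsilon,\delta\in(0,1/2]$.

**Theorem 2.** Under Assumption 1, the algorithm with the proposals of Lemma 1(a) and

$$n=(AHMC/\varepsilon)^{O(M)}\log(|\Theta|/\delta)$$

satisfies $D(\hat\theta,\theta^\star)\le\varepsilon/2$ with probability at least $1-\delta$. In particular, the returned policy is $\varepsilon$-optimal among all history-dependent policies.

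**Theorem 3.** Under Assumption 2, the same conclusion holds with the proposals of Lemma 1(b) and

$$n=(2AHMd)^{O(M)}\,\varepsilon^{-2}\log(|\Theta|/\delta).$$

*Proofs.* See the Supplementary Materials. ∎

The constants in both exponents are absolute. Exploration does not use the return, so one data set serves all return functions. Theorem 2 and Proposition 1 together show that the optimal exponents of $C$ and $1/\varepsilon$ are $\Theta(M)$.

## 8 Conclusion

We showed that coverability makes LMDPs with a fixed number of contexts learnable in arbitrarily large state spaces, without identifying the contexts. The exponent of the accuracy is necessarily linear in the number of contexts, whereas low-rank transitions restore the parametric rate. Our guarantees are statistical: the algorithm enumerates $\Theta$ and is not computationally efficient. The exact constant in the exponent remains open, as does learning from a class of value functions alone.

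## References

1. Agarwal, A., Kakade, S., Krishnamurthy, A., Sun, W.: FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS (2020)
2. Amortila, P., Foster, D.J., Krishnamurthy, A.: Scalable online exploration via coverability. ICML (2024)
3. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74(1) (2008)
4. Brunskill, E., Li, L.: Sample complexity of multi-task reinforcement learning. UAI (2013)
5. Chen, F., Daskalakis, C., Golowich, N., Rakhlin, A.: Near-optimal learning and planning in separated latent MDPs. COLT (2024)
6. Chen, F., Mei, S., Bai, Y.: Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745 (2022)
7. Hallak, A., Di Castro, D., Mannor, S.: Contextual Markov decision processes. arXiv:1502.02259 (2015)
8. Huang, A., Chen, J., Jiang, N.: Reinforcement learning in low-rank MDPs with density features. ICML (2023)
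9. Krishnamurthy, A., Agarwal, A., Langford, J.: PAC reinforcement learning with rich observations. NeurIPS (2016)
10. Kwon, J., Efroni, Y., Caramanis, C., Mannor, S.: RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS (2021)
11. Kwon, J., Efroni, Y., Caramanis, C., Mannor, S.: Tractable optimality in episodic latent MABs. NeurIPS (2022)
12. Kwon, J., Efroni, Y., Caramanis, C., Mannor, S.: Reward-mixing MDPs with a few latent contexts are learnable. ICML (2023)
13. Kwon, J., Mannor, S., Caramanis, C., Efroni, Y.: RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. NeurIPS (2024)
14. Liu, Q., Netrapalli, P., Szepesvári, C., Jin, C.: Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC (2023)
15. Xie, T., Foster, D.J., Bai, Y., Jiang, N., Kakade, S.M.: The role of coverage in online reinforcement learning. ICLR (2023)
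16. Zhang, T.: From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist. 34(5) (2006)

# Supplementary Materials

## 9 Proof of Lemma 1

(a) We use a logarithmic barrier, in the spirit of the coverage objectives of [2]. Fix $m,x,t$. The attainable laws of $x_t$ form a polytope whose vertices come from deterministic Markov policies. Let $P$ in this polytope maximize $\sum_{x'}\rho_m(x,x')\log P(x')$, where the sum is over reachable states. First-order optimality gives, for every attainable law $Q$,

$$\sum_{x'}Q(x')\frac{\rho_m(x,x')}{P(x')}\le C_m(x,t).$$

Represent $P$ by a mixture of deterministic Markov policies, and let $\nu_\theta(x,t)$ be the average of these mixtures over $m$. By (3), $K_m^\theta(x,\cdot)\ge P/(AM)$. Markov's inequality gives the claim.

(b) We use spanners, as is done for a single low-rank MDP in [8]. Fix $m,s,t$, and factor the transition matrix of layer $h$ as $\phi_h(x,a)^\top\xi_h(x')$. For $t\ge s+2$,

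$$K_m^f(x,x')=\Big(\frac1A\sum_a\phi_s(x,a)\Big)^{\!\top}G^f\,\xi_{t-1}(x')\tag{4}$$

for some $d\times d$ matrix $G^f$. For $t=s+1$, the matrix $K_m^f$ does not depend on $f$. In both cases these matrices span a space of dimension at most $d^2$.

Since the matrices are nonnegative, a spanner $f_1,f_2,\dots$ satisfies $K_m^f\le\sum_iK_m^{f_i}$ for every $f$. Concatenate the spanners of the $M$ contexts, and apply (3) to the policy attaining $\rho_m(x,x')$. ∎

## 10 Proof of Theorem 1

We prove one elimination lemma and apply it twice.

### 10.1 The elimination lemma

Let $I$ be a finite set of contexts, and write $T(\gamma)=(T_i(\gamma))_{i\in I}$. Fix $c\in\mathbb R^I$ with nonzero coordinates. Let $I_+$ and $I_-$ index its positive and negative coordinates.

**References.** Fix *cuts* $1=e_0<\dots<e_J\le H+1$. A pair of times $s<t$ is *admissible* if $e_j\le s<t\le e_{j+1}$ for some $j$. For states $x,x'$ at admissible times, we are given a vector $q(x,x')\ge0$ whose *deficit*

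$$\sigma(x,t)=\mathbf 1-\sum_{x'\in\mathcal X_t}q(x,x')$$

is nonnegative. Below, sums over $t$, and sums over $x'$ with no specified layer, range over all admissible later times.

**Seminorms.** Define $\|v\|_{0,x}=|\langle v\rangle|$ and

$$\|v\|_{k+1,x}=|\langle v\rangle|+\sum_{x'}\|v\,q(x,x')\|_{k,x'}+\sum_{z=(x,a,y,x')}\|v\,T(z)\|_{k,x'}.\tag{5}$$

Both sums are empty at time $e_J$. These are seminorms in $v$, and they are nondecreasing in $k$.

**Stopped policies.** A stopped policy is a policy $\pi$ with a halting rule determined by the history. Its weight $g(\tau)$ is zero if it has halted at or before the end of $\tau$, and is $\pi(\tau)$ otherwise. We consider only histories of positive weight, and write $g(\gamma\mid\tau)=g(\tau\gamma)/g(\tau)$. If $\tau$ ends at $x$, define

$$P(\tau,x')=\sum_{\gamma:\,x\to x'}g(\gamma\mid\tau)T(\gamma).$$

Fix $B\ge1$. Context $i$ is *exposed* at $(\tau,x')$ if $P_i(\tau,x')>Bq_i(x,x')$.

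**Lemma 3.** Suppose that numbers $u_i(\tau)\ge0$, $i\in I_+$, satisfy the following for every history $\tau$, with $x$ its last state:

$$\sum_{x'}P_i(\tau,x')\,\mathbf 1\{i\text{ and some }j\in I_-\text{ are exposed at }(\tau,x')\}\le u_i(\tau)+B\sum_t\sigma_i(x,t).\tag{6}$$

For $j\in I_-$, put $u_j(\tau)=B\sum_t\sigma_j(x,t)$. Then for every $k\ge|I|+J$,

$$\sum_{\tau_{e_J}}g(\tau_{e_J})\langle cT(\tau_{e_J})\rangle_+\le\sum_{s\le e_J}\sum_{\tau_s}g(\tau_s)\langle|c|\,T(\tau_s)\,u(\tau_s)\rangle+(5BH)^k\|c\|_{2k,x_1}.$$

*Proof.* Let $\tau$ end at $x\in\mathcal X_s$, and let $v$ satisfy $v_ic_i\ge0$ for all $i$. Define

$$F(v,\tau)=\sum_{\gamma\text{ ending at time }e_J}g(\gamma\mid\tau)\langle vT(\gamma)\rangle_+,\qquad U(\tau)=\sum_\gamma g(\gamma\mid\tau)T(\gamma)u(\tau\gamma).$$

The second sum is over paths from $x$ ending at any time up to $e_J$, including the empty path. Let $S$ be the support of $v$. We prove by induction on $k$ that

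$$F(v,\tau)\le\langle|v|U(\tau)\rangle+(5BH)^k\|v\|_{2k,x}\tag{7}$$

whenever $k\ge|S|+\#\{j:e_j>s\}$. The lemma is the case $v=c$, $s=1$.

If $s=e_J$, or if $v$ has no two coordinates of opposite sign, then $F(v,\tau)\le|\langle v\rangle|$ and (7) holds. Otherwise, let $e$ be the first cut after $s$.

*Step 1: decomposing the likelihood vectors.* Put $q(x,x)=\mathbf 1$ and $\Lambda(\emptyset)=1$. We define a scalar $\Lambda(\gamma)$ and a vector $V(\gamma)$ for nonempty paths from $x$, layer by layer up to time $e$. For a transition $z$ from $x''$ to $x'$, let

$$\kappa(z)=\min_{i\in S}\frac{q_i(x,x'')T_i(z)}{q_i(x,x')},\qquad \lambda(x')=\sum_{\gamma z:\,x\to x'}g(\gamma z\mid\tau)\Lambda(\gamma)\kappa(z).$$

We use the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $0\cdot\infty=0$. There are two cases.

- If $\lambda(x')>B$, we say that $x'$ *overflows*. Set $\Lambda(\gamma z)=0$ and $V(\gamma z)=\Lambda(\gamma)q(x,x'')T(z)$.
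- Otherwise, set $\Lambda(\gamma z)=\Lambda(\gamma)\kappa(z)$, which is finite, and
$$V(\gamma z)=\Lambda(\gamma)q(x,x'')T(z)-\Lambda(\gamma z)q(x,x').\tag{8}$$

In both cases $V\ge0$ on $S$. In the second case, $V(\gamma z)$ vanishes at a coordinate of $S$ attaining the minimum in $\kappa(z)$. By construction, for every $x'$,

$$\sum_{\gamma:\,x\to x'}g(\gamma\mid\tau)\Lambda(\gamma)\le B.\tag{9}$$

Equation (8) holds in both cases. Induction on the length of $\gamma$ therefore gives, for a path ending at $x'$ by time $e$,

$$T(\gamma)=\Lambda(\gamma)q(x,x')+\sum_{\gamma=\gamma'\gamma'',\ \gamma'\ne\emptyset}V(\gamma')T(\gamma'').\tag{10}$$

All terms are nonnegative on $S$. For a longer path, we multiply (10) by the likelihood vector of its part after time $e$.

We call a pair $(\gamma,W)$ a *child* in two situations. It is a *residual child* if $\gamma$ is nonempty, its endpoint does not overflow, and $W=V(\gamma)$. It is a *terminal child* if $\gamma$ ends at some $x'\in\mathcal X_e$ and $W=\Lambda(\gamma)q(x,x')$.

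Apply subadditivity of $\langle\cdot\rangle_+$ to (10), using $V(\gamma)\le T(\gamma)$ on $S$ at overflowing states. This gives

$$F(v,\tau)\le\sum_{i\in I_+}v_i\sum_{x'\text{ overflows}}P_i(\tau,x')+\sum_{\text{children}}g(\gamma\mid\tau)F(vW,\tau\gamma).\tag{11}$$

*Step 2: the overflowing mass.* If $x'$ overflows, every $i\in S$ is exposed at $(\tau,x')$. To see this, note that (10) implies

$$P_i(\tau,x')\ge\sum_{\gamma z:\,x\to x'}g(\gamma z\mid\tau)\Lambda(\gamma)q_i(x,x'')T_i(z).$$

If $q_i(x,x')>0$, the right side is at least $\lambda(x')q_i(x,x')>Bq_i(x,x')$. If $q_i(x,x')=0$, some term of $\lambda(x')$ is positive. Its numerator for context $i$ is then positive, so $P_i(\tau,x')>0$.

Since $S$ meets $I_-$, condition (6) bounds the first term of (11) by

$$\sum_{i\in I_+}v_i\Big(u_i(\tau)+B\sum_t\sigma_i(x,t)\Big)=\langle|v|u(\tau)\rangle+B\sum_t\langle v\sigma(x,t)\rangle.$$

By the definition of the deficit,

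$$\sum_t|\langle v\sigma(x,t)\rangle|\le H|\langle v\rangle|+\sum_{x'}|\langle vq(x,x')\rangle|\le H\|v\|_{1,x}.$$

The first term of (11) is thus at most $\langle|v|u(\tau)\rangle+BH\|v\|_{2k,x}$.

*Step 3: the children.* A residual child has smaller support, and a terminal child has fewer remaining cuts. Both preserve the sign condition. Hence (7) applies to each child with $k-1$.

By (10), the pieces contributed by children to any nonempty path sum to at most its likelihood vector. Consequently, on $S$,

$$\sum_{\text{children}}g(\gamma\mid\tau)\,W\,U(\tau\gamma)\le U(\tau)-u(\tau).$$

It remains to bound $\sum_{\text{children}}g(\gamma\mid\tau)\|vW\|_{2k-2,x'}$, where $x'$ is the endpoint of $\gamma$. For residual children, apply the triangle inequality to (8). By (9) and $g(\gamma z\mid\tau)\le g(\gamma\mid\tau)$, the first terms of (8) contribute at most

$$B\sum_{z=(x'',a,y,x')}\|v\,q(x,x'')T(z)\|_{2k-2,x'}\le B\|v\|_{2k-1,x}+B\|v\|_{2k,x}.$$

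The two summands on the right correspond to $x''=x$ and to later states $x''$. Again by (9), the second terms of (8) contribute at most $B\|v\|_{2k,x}$, and so do the terminal children.

Substituting these bounds into (11),

$$F(v,\tau)\le\langle|v|U(\tau)\rangle+\big(BH+4B(5BH)^{k-1}\big)\|v\|_{2k,x},$$

which implies (7). ∎

### 10.2 From seminorms to policies

Unrolling (5) expresses $\|c\|_{k,x_1}$ as a sum over *schedules* of at most $k$ moves. Each move is either a reference link to a specified later time or a single transition. There are at most $(H+2)^k$ schedules.

Suppose that each $q(x,\cdot)$, restricted to one layer, gives the endpoint probabilities of a randomized stopped policy started at $x$. This policy must be the same in all contexts. For a schedule $\mathcal S$, concatenate these policies with independent randomness, playing a uniform action at each single transition. Let $g_{\mathcal S}$ be the resulting weight, averaged over the randomness.

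Each $q$ is a weighted sum of likelihood vectors of paths. The triangle inequality therefore gives

$$\|c\|_{k,x_1}\le\big(A(H+2)\big)^k\max_{\mathcal S}\sum_\tau g_{\mathcal S}(\tau)|\langle cT(\tau)\rangle|,\tag{12}$$

where $\tau$ ranges over histories ending when $\mathcal S$ ends. The factor $A^k$ compensates for the uniform actions.

### 10.3 From arbitrary policies to guarded routes

Let $I_+$ consist of the contexts of $\theta$, with $c_i=w_i$. Let $I_-$ consist of the contexts of $\theta^\star$, with $c_j=-w_j^\star$. Omit contexts of weight zero. Then

$$\langle cT(\tau)\rangle=L_\theta(\tau)-L_{\theta^\star}(\tau).$$

Fix a policy $\pi$. Take $g=\pi$, cuts $1$ and $H+1$, and $B=2b$. Let $q_i(x,x')$ be the probability that the guarded route of $\theta$ reaches $x'$ without halting. Its deficit is the halting probability $\sigma_i(x,t)$, and $q_i\le K_i^\theta$.

Suppose $i\in I_+$ is exposed at $(\tau,x')$ and $\rho_i(x,x')\le bK_i^\theta(x,x')$. Then $2bq_i<P_i\le bK_i^\theta$. Hence $q_i<K_i^\theta/2$, and so

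$$P_i\le2b(K_i^\theta-q_i).$$

Since $\sum_{x'\in\mathcal X_t}(K_i^\theta-q_i)(x,x')=\sigma_i(x,t)$, condition (6) holds with

$$u_i(\tau_s)=\sum_{t>s}\mathbb P_i^\pi\big(\rho_i(x_s,x_t)>bK_i^\theta(x_s,x_t)\mid\tau_s\big).$$

In Lemma 3, the terms involving $u$ total at most $\alpha(\theta)$ on $I_+$ and at most $2b\beta(\theta)$ on $I_-$. Taking $k=2M+1$ and using (12),

$$D^\pi(\theta,\theta^\star)\le\alpha(\theta)+2b\beta(\theta)+(10bH)^{2M+1}\big(A(H+2)\big)^{4M+2}\Delta.\tag{13}$$

Here $\Delta$ is the largest value of $\sum_\tau g_{\mathcal S}(\tau)|\langle cT(\tau)\rangle|$ over concatenations of at most $4M+2$ guarded routes. A single uniform action counts as a route of length one, which never halts.

### 10.4 From guarded routes to the exploration policy

Fix such a concatenation, and take the endpoints of its routes as cuts. For each route and each possible starting state, draw its policy $f$ in advance. Conditional on these draws, we have a stopped policy $g$, and $g_{\mathcal S}$ is the average of these weights.

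Strictly between consecutive cuts $s<t$, append $x_s$ to the state. This changes neither the histories nor their likelihoods. For $s\le h<h'\le t$, take $p^{x_s,t}(x_h,x_{h'})$ as the reference vector between consistent augmented states, and take zero between inconsistent ones. All deficits are zero.

With $B=Ab'$, no true context $j$ is ever exposed. If the current policy $f$ is novel at $(x_s,t;x_h,x_{h'})$, then $g$ halts and $P_j=0$. Otherwise, (3) gives

$$P_j\le AK_j^f\le Ab'p_j^{x_s,t}.$$

The event in (6) requires an exposed context of each sign. Thus (6) holds with $u=0$ for both $c$ and $-c$. Applying Lemma 3 to both, with $k=6M+2$, gives

$$\sum_\tau g(\tau)|\langle cT(\tau)\rangle|\le2(5Ab'H)^{6M+2}\|c\|_{\ell,x_1}.$$

The right side does not depend on the advance draws.

Every schedule in this last seminorm is executed by a program: a move inside $[s,t]$ becomes a block with tag $(s,t)$. Restricting to an initial part of a history cannot increase total variation. Moreover, by linearity, $D^{\psi_\mu}$ is the average of the distances under the programs. Hence (12) gives

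$$\|c\|_{\ell,x_1}\le\big(A(H+2)\big)^\ell\cdot2(H^3+1)^\ell\,D^{\psi_\mu}(\theta,\theta^\star).$$

Put $Z=10AHbb'$. After substitution into (13), the coefficient of $D^{\psi_\mu}$ is at most

$$Z^{2M+1}\,Z^{4M+2}\,Z^{6M+2}\,Z^{\ell}\,Z^{3\ell}=Z^{60M+21}\le\Gamma.$$

Maximizing over $\pi$ completes the proof. ∎

## 11 Proof of Lemma 2

(a) Condition on the context and on $\tau_s$, and apply Lemma 1(a) followed by (2). Each of the at most $H^2$ terms of $\alpha$ is then at most $AM^2C/b$.

For $\beta$, all contexts below are true contexts. Fix $s\le h<h'\le t$ and $G>0$. Consider following any $\pi$ until time $s$ and then the unguarded route of $\theta$ to time $t$. We bound the probability that its policy is novel at $(x_s,t;x_h,x_{h'})$.

Call the triple $(x_s,x_h,x_{h'})$ *tame* for context $m$ if $C_m(x_s,h)\le G$ and $C_m(x_h,h')\le G$. By (2), the realized triple fails to be tame for the realized context with probability at most $2MC/G$. Tame triples contribute at most

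$$\sum_mw_m^\star\sum_{\text{tame}}\rho_m(x_1,x_s)\rho_m(x_s,x_h)\rho_m(x_h,x_{h'})\;\mathbb P_{f\sim\nu_\theta(x_s,t)}\big(f\text{ is novel at }(x_s,t;x_h,x_{h'})\big).$$

This expression does not depend on $\pi$. The weights preceding the last factor do not depend on $\theta$, and they sum to at most $MCG^2$.

After averaging over $\theta\sim\mu$, the policy $f$ has law $\nu_\mu(x_s,t)$. Markov's inequality and a union bound over the true contexts show that it is novel at a fixed triple with probability at most $M/b'$. There are at most $H^4$ choices of times, so

$$\mathbb E_{\theta\sim\mu}\beta(\theta)\le H^4\left(\frac{2MC}{G}+\frac{M^2CG^2}{b'}\right).$$

Take $G=(b')^{1/3}$.

(b) Lemma 1(b) gives $\alpha=0$. Fix $s\le h<h'\le t$ and a true context $j$. The proposals now depend only on $(s,t)$. For $f\sim\nu_\mu$, let $K$ be the random matrix $K_j^f$ on $\mathcal X_h\times\mathcal X_{h'}$. By (4), it lies in a space of dimension at most $d^2$.

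For each entry $r$ with positive mean, consider the linear functional $K\mapsto K(r)/\mathbb EK(r)$ on this space. Choose a spanner of these functionals, indexed by entries $r_1,r_2,\dots$. Since $K\ge0$,

$$\max_r\frac{K(r)}{\mathbb EK(r)}\le\sum_i\frac{K(r_i)}{\mathbb EK(r_i)}.$$

The right side has mean at most $d^2$, and entries with zero mean vanish almost surely. Thus $K\le b'\,\mathbb EK$ fails with probability at most $d^2/b'$.

Each policy on the list of $\theta$ has probability at least $1/(Md^2)$ under $\nu_\theta$. The models whose list contains a failing policy therefore have $\mu$-mass at most $Md^4/b'$. A union bound over the times and $j$ gives total mass at most $M^2d^4H^4/b'=1/8$. For every other model, no guarded route ever halts. ∎

## 12 Proof of Theorems 2 and 3

We first recall the analysis of the tempered posterior. Define

$$a_k=\mathbb E_{\theta\sim\mu_k}\Big[1-\sum_\tau\psi_{\mu_k}(\tau)\sqrt{L_\theta(\tau)L_{\theta^\star}(\tau)}\Big],\qquad W_k=\frac1{|\Theta|}\sum_\theta\prod_{j\le k}\sqrt{\frac{L_\theta(\tau^j)}{L_{\theta^\star}(\tau^j)}}.$$

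Given the past, $W_k/W_{k-1}$ has mean $1-a_k\le e^{-a_k}$. Hence $W_n\exp(\sum_ka_k)$ has mean at most one. Since $W_n\ge1/|\Theta|$, Markov's inequality gives $\sum_ka_k\le\log(|\Theta|/\delta)$ with probability at least $1-\delta$.

For distributions $P$ and $Q$, the squared total variation distance is at most $2(1-\sum\sqrt{PQ})$. On the same event, therefore,

$$\frac1n\sum_{k=1}^n\mathbb E_{\theta\sim\mu_k}D^{\psi_{\mu_k}}(\theta,\theta^\star)^2\le\frac{2\log(|\Theta|/\delta)}n.\tag{14}$$

Put $\eta=\varepsilon/4$. For Theorem 2, choose

$$b=3AM^2CH^2/\eta,\qquad b'=(144\,bM^2CH^4/\eta)^3.$$

For Theorem 3, use the values in Lemma 2(b), which do not depend on $\varepsilon$. In both cases, Lemma 2 and Markov's inequality show that for every $\mu$,

$$\alpha(\theta)\le\eta/3\ \text{ for all }\theta,\qquad\mu\{\theta:2b\beta(\theta)>\eta/3\}\le1/8.$$

Take $n=\lceil144\,\Gamma^2\eta^{-2}\log(|\Theta|/\delta)\rceil$, which has the stated order in each theorem.

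On the event (14), draw $k$ uniformly and then $\theta\sim\mu_k$. Markov's inequality gives $\Gamma D^{\psi_{\mu_k}}(\theta,\theta^\star)\le\eta/3$ except with probability $1/8$. Theorem 1 now implies

$$\bar\mu\{\theta:D(\theta,\theta^\star)\le\eta\}\ge3/4.$$

By the choice of $\hat\theta$, the ball of radius $\eta$ around $\hat\theta$ also has mass at least $3/4$. The two balls intersect, so $D(\hat\theta,\theta^\star)\le2\eta=\varepsilon/2$. ∎
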